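\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\bs{A}}
\newcommand{\bB}{\bs{B}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bT}{\bs{T}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bPi}{\bs{\Pi}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\be}{\bs{e}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bx}{\bs{x}}
\newcommand{\gl}{\lambda}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
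\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{On Gaussian MIMO Channels Under Interference Constraints: The Singular Case and Exact Integral Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian MIMO channel with $m$ transmit antennas, a total power constraint and $K$ interference power constraints is studied. The known formula for its optimal covariance, water-filling after whitening, contains $K+1$ unknown dual variables. We show that this formula can give an infeasible matrix when the whitening filter is singular. It is replaced by a closed form, up to at most $K+1$ weights, which holds for channel matrices of any rank and gives the unique optimal covariance of least power. At most $\min\{K-1,m-r\}$ projections are added to water-filling, where $r$ is the rank of the main channel, and this bound is sharp for $r\ge2$. The unknowns are then eliminated: this covariance, a vector of optimal dual variables and the capacity are each expressed exactly as a $(K+1)$-fold integral of an explicit function. A simpler weighted average of water-filling matrices is shown to be always feasible and to converge to the same covariance, with a rate loss bounded independently of the channels, the power budgets and $m$. The results are stated for positive budgets; zero interference budgets reduce to this case on a subspace.
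\end{abstract}

\section{Introduction}

A multi-antenna transmitter that shares its band with other users has to limit the interference it causes at their receivers. With a total power constraint (TPC) alone, capacity is achieved by water-filling (WF) on the channel eigenmodes \cite{Telatar}. Per-antenna constraints already destroy this structure, and the general solutions available for them are numerical \cite{Vu}\cite{Taricco}. Explicit ones are known for special channels, see \cite{Khoj} and its references.

Under interference power constraints (IPCs), Lagrange duality reduces the problem to WF on a channel whitened by a weighted sum of the constraint matrices, provided that this sum is non-singular \cite{ZL}\cite{ZLC}\cite{Xing}. The most general statement we know is due to Loyka \cite[Theorem 1]{Loyka}, see also \cite{LoykaJ}. It allows several IPCs and treats a singular sum with a pseudo-inverse. The weights are the optimal dual variables, and \cite{Loyka}\cite{LoykaJ} give formulas for them only in special cases. Otherwise, one resorts to an iterative search, such as the ellipsoid method \cite{ZLC}, alternating optimization \cite{Pham} or repeated bisection \cite{LoykaJ}. For the related wiretap problem, the least power that achieves capacity in the singular case is found numerically in \cite{Dong}.

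In this paper, \cite[Theorem 1]{Loyka} is corrected and strengthened in three ways. (i) We show that its covariance formula can fail with two IPCs, or with one zero interference budget, and obtain a closed form that covers all ranks. The new form identifies the optimal covariance of least power and characterizes all other optimal ones (Theorem \ref{thm.layer}). The bound on the number of its factors is sharp when the main channel has rank at least two (Proposition \ref{prop.sharp}). (ii) We express that covariance, optimal dual variables and the capacity by exact $(K+1)$-fold integrals that contain no unknown parameter (Theorem \ref{thm.int}). To our knowledge, no such formulas were available even for full-rank channels. They are solutions by quadratures, and we do not claim finite algebraic expressions. (iii) We give a simpler integral that is always feasible and approximates the same covariance with channel-independent bounds on the rate loss and the excess power (Theorem \ref{thm.avg}).

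Several ideas are borrowed from other areas. The successive null spaces in (i) are a form of facial reduction \cite{BW}, and similar nested projections appear in prioritized least squares \cite{SS}. Writing a root of a system as an integral goes back to Kronecker and Picard; in (ii) this is combined with the weighted central paths of interior-point theory \cite{Megiddo}. Exponentially weighted averages were used to represent minimizers by Pincus \cite{Pincus}, and error bounds of the form dimension times temperature are known from simulated annealing \cite{KV}. In (iii), we average the primal WF matrices with such a weight on the dual variables, which makes the result exactly feasible.

\textit{Notations}: we follow \cite{Loyka}. For a matrix $\bR$, the symbols $\bR^+$, $\bR^\dag$, $|\bR|$, $r(\bR)$, $\sR(\bR)$ and $\sN(\bR)$ stand for its conjugate transpose, pseudo-inverse, determinant, rank, range and null space. Matrix inequalities refer to the semi-definite order. The standard basis vectors are $\be_i$, $(x)_+=\max\{x,0\}$, and logarithms are natural.

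\section{Channel Model}

The receiver observes $\bs{y}_1=\bH_1\bx+\bs{\xi}_1$, where $\bx\in\mathbb{C}^m$ has covariance $\bR$ and the noise is standard complex Gaussian. The channel to primary user $k=1,\dots,K$ is $\bH_{2k}$. All channels are fixed and known. With $\bW_1=\bH_1^+\bH_1$ and $\bW_{2k}=\bH_{2k}^+\bH_{2k}$, the capacity is
\begin{align}
C=\max_{\bR\in S_R}C(\bR),\quad C(\bR)=\log|\bI+\bW_1\bR|,
\end{align}
where $S_R$ consists of all $\bR\ge0$ such that
\begin{align}
\tr\bR\le P_T,\quad \tr(\bW_{2k}\bR)\le P_{Ik}\ \ \forall k .
\end{align}

Zero budgets can be removed at the outset. Let the columns of $\bU$ be an orthonormal basis of the common null space of those $\bW_{2k}$ for which $P_{Ik}=0$. These IPCs hold if and only if $\bR=\bU\bR'\bU^+$ with $\bR'\ge0$. One can therefore delete them and replace each remaining matrix $\bW$ by $\bU^+\bW\bU$; rates, powers and covariance ranks are preserved. If no IPC remains, add a void one with $\bW_{21}=0$, $P_{I1}=1$. If $P_T=0$ or the reduced main channel vanishes, then $C=0$ and $\bR=0$ is optimal. Hence we assume throughout that
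\begin{align}
\label{eq.assume}
K\ge1,\quad P_T>0,\quad P_{Ik}>0\ \forall k,\quad r=r(\bW_1)\ge1 .
\end{align}

It is convenient to give the TPC the index $0$ and to normalize:
\begin{align}
&\bA_0=\bI/P_T,\quad \bA_k=\bW_{2k}/P_{Ik},\notag\\
&s_k(\bR)=1-\tr(\bA_k\bR),\quad \bA(\bmu)=\sum_{k=0}^K\mu_k\bA_k .
\end{align}
Thus $\bR\ge0$ is feasible when its slack vector $\bs{s}(\bR)$ is non-negative. The dual function is
\begin{align}
\label{eq.g}
g(\bmu)=\sup_{\bR\ge0}\{C(\bR)+\bmu^T\bs{s}(\bR)\},\quad \bmu\ge0 .
\end{align}
Slater's condition holds under \eqref{eq.assume}, so $g$ attains its minimum and this minimum is $C$ \cite{Boyd}. We call the minimizers \emph{dual solutions}.

A matrix $\bB\ge0$ is \emph{admissible} if $\sN(\bB)\subseteq\sN(\bW_1)$. For such $\bB$, let $\gl_i,\bs{u}_i$ be the eigenvalues and orthonormal eigenvectors of $(\bB^\dag)^{1/2}\bW_1(\bB^\dag)^{1/2}$. The WF matrix of $\bB$ is
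\begin{align}
\label{eq.RB}
\bR_{\bB}=\sum_{i:\gl_i>1}(1-\gl_i^{-1})\bv_i\bv_i^+,\quad \bv_i=(\bB^\dag)^{1/2}\bs{u}_i .
\end{align}

\section{Optimal Signaling in the General Case}

In this notation, \cite[Theorem 1]{Loyka} asserts that $\bR_{\bB}$ is optimal when $\bB=\bA(\bmu)$ and $\bmu$ is a dual solution; $\bB$ is denoted there by $\bW_\mu^2$. Two examples show that this needs to be amended.

\textit{Example 1}: Let $m=K=2$, $P_T=3$, $P_{I1}=1$, $P_{I2}=\delta^2$ with $0<\delta<1$, and
\begin{align*}
\bW_1=\bW_{21}=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
\bW_{22}=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\end{align*}
The first IPC gives $C\le\log2$. The all-ones matrix attains this value with slack in the other two constraints, so their dual variables vanish. Hence $\bR_{\bB}=c\,\be_1\be_1^+$. It achieves $\log2$ only for $c=1$, but is feasible only for $c\le\delta^2$. No other feasible solution of the slackness equations in \cite{Loyka} helps. One with $\bB>0$ would be a dual solution, and $\bB\propto\bW_{22}$ gives a multiple of $\bW_{22}$, whose rate is at most $\log(1+\delta^2/4)$.

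\textit{Example 2}: Without the reduction to \eqref{eq.assume}, the formula fails even for $K=1$. Let $m=2$, $\bH_1=(1,1)$, $\bH_{21}=(0,1)$ and $P_{I1}=0$. The only optimal covariance is $P_T\be_1\be_1^+$. Any $\bB=a\bI+b\bW_{21}$ with $a>0$, $b\ge0$ transmits along $(a^{-1},(a+b)^{-1})^T$, while $a=0$ allows only the direction $\be_2$.

The proof in \cite{Loyka} sets the signal component in $\sN(\bB)$ to zero because it does not change the rate. In Example 1, however, this component is needed to cancel interference at a user whose dual variable is zero. To determine it, we arrange the constraints in layers.

A \emph{layering} of depth $L$ consists of disjoint non-empty sets $\sK_1,\dots,\sK_L\subseteq\{0,\dots,K\}$ and a weight $\mu_k>0$ for each of their elements, such that $\bB_1$ is admissible, where $\bB_l=\sum_{k\in\sK_l}\mu_k\bA_k$. Let $\bPi_l$ be the orthogonal projector on $\sN(\bB_1+\dots+\bB_l)$. The covariance of the layering is
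\begin{align}
\label{eq.layer}
\bR&=\bT\bR_{\bB_1}\bT^+,\quad \bT=\bT_L\cdots\bT_2,\\
\bT_l&=\bI-(\bPi_{l-1}\bB_l\bPi_{l-1})^\dag\bB_l,\notag
\end{align}
with $\bT=\bI$ if $L=1$. The layering is \emph{valid} if $\bR\in S_R$ and $s_k(\bR)=0$ for all $k\in\sK_1$ and for all $k\neq0$ in the later layers.

\begin{thm}
\label{thm.layer}
Let \eqref{eq.assume} hold, with $\bW_1,\bW_{2k}$ of any rank.

1. Exactly one optimal covariance, denoted $\bR^*$, has the least trace. No optimal covariance has a smaller rank.

2. The covariance \eqref{eq.layer} of every valid layering equals $\bR^*$. There is a valid layering of depth
\begin{align}
\label{eq.depth}
L\le\min\{K,\ m-r+1\},
\end{align}
and the positive entries of any dual solution can serve as its first layer.

3. For any valid layering, with $\gl_i$ as in \eqref{eq.RB} for $\bB=\bB_1$,
\begin{align}
C=\sum_{i:\gl_i>1}\log\gl_i,\quad r(\bR^*)=\#\{i:\gl_i>1\}\le r,
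\end{align}
and $\bR\in S_R$ is optimal if and only if $\bB_1(\bR-\bR_{\bB_1})\bB_1=0$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Some consequences are worth noting.

$\bullet$ The first layer fixes the signal seen by the intended receiver. The projections $\bT_l$ add components that this receiver does not see and that cancel interference elsewhere. Each constraint carries at most one weight, so there are no more parameters than in \cite{Loyka}.

$\bullet$ The formula of \cite{Loyka} is the case $L=1$. With positive budgets, it is therefore correct if $K=1$, or if $\bB_1>0$, which is automatic for $\bW_1>0$. More layers can be needed only if some group of primary users has a non-zero common null space contained in $\sN(\bW_1)$. The capacity expression of \cite{Loyka} remains correct under \eqref{eq.assume}.

$\bullet$ In Example 1, $\bB_1=\bW_{21}/2$ and $\bB_2=\delta\bI+(1-\delta)\bW_{22}$ form a valid layering. It gives $\bR^*=\bx\bx^+$ with $\bx=(1,1-\delta)^T$.

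No fixed number of corrections is enough for all channels.

\begin{prop}
\label{prop.sharp}
For all $K\ge1$ and $m\ge r\ge2$, there are channels and positive budgets for which every valid layering has depth at least $\min\{K,m-r+1\}$.
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

\section{Exact Integral Solutions}

The weights in Theorem \ref{thm.layer} are still defined by equations. We now eliminate them. Only vectors $\bmu$ in the open orthant $\sQ=(0,\infty)^{K+1}$ are used, so that $\bA(\bmu)>0$ and no pseudo-inverse occurs.

For $\bmu\in\sQ$, let $\gl_i,\bv_i$, $i=1,\dots,m$, be as in \eqref{eq.RB} with $\bB=\bA(\bmu)$. Write $\bR(\bmu)=\bR_{\bA(\bmu)}$ and $s_k=s_k(\bR(\bmu))$. By Lemma \ref{lem.WF} in the Appendix,
\begin{align}
\label{eq.g2}
g(\bmu)=\sum_{k=0}^K\mu_k+\sum_{i:\gl_i>1}(\log\gl_i-1+\gl_i^{-1}).
\end{align}
Let $\Omega=\{\bmu\in\sQ: s_k>0\ \forall k\}$ be the set on which WF meets all constraints strictly. Outside the null set where some $\gl_i=1$, define
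\begin{align}
c_{ij}&=\frac{(\gl_i-1)_+-(\gl_j-1)_+}{\gl_i-\gl_j},\notag\\
\sD(\bs{E})&=\sum_{i,j=1}^m c_{ij}\,(\bv_i^+\bs{E}\bv_j)\,\bv_i\bv_j^+ .
\end{align}
For $\gl_i=\gl_j$, set $c_{ij}=1$ if $\gl_i>1$ and $c_{ij}=0$ otherwise. Let $\bM$ be the $(K+1)\times(K+1)$ matrix
\begin{align}
M_{kl}=\tr(\bA_k\sD(\bA_l))+\delta_{kl}\,s_k/\mu_k,
\end{align}
where $\delta_{kl}$ is the Kronecker delta. It is positive definite on $\Omega$, as shown in the Appendix. Finally, put
\begin{align}
\sigma&=(\mu_0s_0)^2+\sum_{k=1}^K\mu_ks_k,\notag\\
\bs{z}&=\sigma^{-1}\bM^{-1}(s_0/2,\ s_1,\dots,s_K)^T,\\
p&=2\,K!\,\mu_0s_0\,\sigma^{-K}e^{-\sigma}\,|\bM|\prod_{k=0}^K\mu_k .\notag
\end{align}
All these functions of $\bmu$ are explicit in the eigen-decomposition that WF itself uses.

\begin{thm}
\label{thm.int}
Let \eqref{eq.assume} hold, with $\bW_1,\bW_{2k}$ of any rank. Then $p$ is a probability density on $\Omega$, and the least-power optimal covariance and the capacity are
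\begin{align}
\label{eq.intR}
\bR^*&=\int_\Omega\big[\bR(\bmu)+\sD(\bA(\bs{z}))\big]\,p\;d\bmu,\\
\label{eq.intC}
C&=\int_\Omega\big[g(\bmu)-\bs{s}^T\bs{z}\big]\,p\;d\bmu .
\end{align}
Moreover,
\begin{align}
\label{eq.intmu}
\bmu^*=\int_\Omega(\bmu-\bs{z})\,p\;d\bmu
\end{align}
is a dual solution. All three integrals converge absolutely.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

One does not need to know which constraints are active, how many eigenmodes are used, or what the layers are. The dimension of the integrals does not depend on the number of antennas; for one primary user they are double integrals. If $\bA(\bmu^*)>0$, then also $\bR^*=\bR_{\bA(\bmu^*)}$, so \eqref{eq.intmu} supplies the dual variables left undetermined in \cite{Loyka}. Taking $\bW_{2k}=\be_k\be_k^+$ gives the solution under joint total and per-antenna constraints as well.

\section{Averaged Water-Filling Solutions}

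If a prescribed small loss is acceptable, the matrix $\bM$ and the set $\Omega$ can be dispensed with. For $\alpha,\beta>0$, let
\begin{align}
\label{eq.avg}
\bR_{\alpha,\beta}=\frac{\int_\sQ\bR(\bmu)\,\mu_0^\alpha e^{-\beta g(\bmu)}d\bmu}{\int_\sQ\mu_0^\alpha e^{-\beta g(\bmu)}d\bmu},
\end{align}
with $g$ given by \eqref{eq.g2}.

\begin{thm}
\label{thm.avg}
Let \eqref{eq.assume} hold. For all $\alpha,\beta>0$, the matrix $\bR_{\alpha,\beta}$ satisfies the TPC and all IPCs, and
\begin{align}
\label{eq.avg1}
C(\bR_{\alpha,\beta})&\ge C-\frac{K+1+\alpha}{\beta},\\
\label{eq.avg2}
\tr\bR_{\alpha,\beta}&\le\tr\bR^*+\frac{K+1}{K+1+\alpha}\,(P_T-\tr\bR^*).
\end{align}
In particular, $\bR_{\alpha,\beta}\to\bR^*$ as $\alpha\to\infty$ and $\alpha/\beta\to0$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Individual matrices $\bR(\bmu)$ in \eqref{eq.avg} may violate the constraints, yet their average needs no power back-off. The loss in \eqref{eq.avg1} does not depend on the SNR, the number of antennas or the conditioning of the channels, so the bound does not deteriorate near singular cases such as Example 1.

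\section{Appendix}

\subsection{Proof of Theorem \ref{thm.layer}}

We need two lemmas. The first is the usual WF argument, with its equality case.

\begin{lemma}
\label{lem.WF}
Let $\bB\ge0$ and $\bP=\bB\bB^\dag$. The function $C(\bR)-\tr(\bB\bR)$ is bounded above on $\bR\ge0$ if and only if $\bB$ is admissible. In that case, its maximum is $\sum_{\gl_i>1}(\log\gl_i-1+\gl_i^{-1})$, and its maximizers are the $\bR\ge0$ with $\bP\bR\bP=\bR_{\bB}$. They all have $C(\bR)=\sum_{\gl_i>1}\log\gl_i$.
\end{lemma}
\begin{proof}
If $\bB\bx=0$ and $\bW_1\bx\ne0$, the function is unbounded along $t\bx\bx^+$. If $\bB$ is admissible, then $\bW_1=\bP\bW_1\bP$. Let $\bs{S}$ be the matrix of $\bB^{1/2}\bR\bB^{1/2}$ in the basis $\{\bs{u}_i\}$, and let $\bs{\Lambda}=\diag(\gl_i)$. The function equals
\begin{align*}
&\log|\bI+\bs{\Lambda}^{1/2}\bs{S}\bs{\Lambda}^{1/2}|-\tr\bs{S}\\
&\qquad\le\sum_i\big[\log(1+\gl_iS_{ii})-S_{ii}\big],
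\end{align*}
by Hadamard's inequality. The $i$-th term has the unique maximizer $S_{ii}=1-\gl_i^{-1}$ if $\gl_i>1$, and $S_{ii}=0$ otherwise. Rows of $\bs{S}\ge0$ with a zero diagonal entry vanish, and equality in Hadamard's inequality forces the remaining block to be diagonal. Since $\bs{u}_i\in\sR(\bB)$ for $\gl_i>0$, this $\bs{S}$ is obtained exactly when $\bP\bR\bP=\bR_{\bB}$.
\end{proof}

Given a layering, write $\bR_{\bB_1}=\bX_1\bX_1^+$, where $\bX_1$ has $d=\#\{i:\gl_i>1\}$ independent columns. Define
\begin{align*}
\bX_l=\bT_l\bX_{l-1},\quad \sA_l=\{\bX_l+\bPi_l\bs{Z}:\bs{Z}\in\mathbb{C}^{m\times d}\}.
\end{align*}
The covariance \eqref{eq.layer} is then $\bX_L\bX_L^+$.

\begin{lemma}
\label{lem.proj}
For every $l$, $\bPi_l\bX_l=0$, so $\bX_l$ is the unique element of least Frobenius norm in $\sA_l$. For $l\ge2$,
\begin{align}
\label{eq.Al}
\sA_l=\{\bX\in\sA_{l-1}:\bPi_{l-1}\bB_l\bX=0\},
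\end{align}
and this is the set of minimizers of $\tr(\bX^+\bB_l\bX)$ on $\sA_{l-1}$.
\end{lemma}
\begin{proof}
By \eqref{eq.RB}, $\bPi_1\bX_1=0$. Let $l\ge2$, $\bPi=\bPi_{l-1}$ and $\bs{G}=\bPi\bB_l\bPi$. A point $\bX=\bX_{l-1}+\bs{Z}$ with $\bs{Z}=\bPi\bs{Z}$ minimizes the convex quadratic if and only if $\bPi\bB_l\bX=0$, i.e. $\bs{G}\bs{Z}=-\bPi\bB_l\bX_{l-1}$. Since $\sR(\bPi\bB_l)\subseteq\sR(\bPi\bB_l^{1/2})=\sR(\bs{G})$, one solution is $\bs{Z}=-\bs{G}^\dag\bB_l\bX_{l-1}$, which gives $\bX_l$. The other solutions differ from it by matrices with columns in $\sR(\bPi)\cap\sN(\bB_l)=\sR(\bPi_l)$. Finally, $\bPi_l\bs{G}^\dag=0$ and, by induction, $\bPi_l\bX_{l-1}=0$. Hence $\bPi_l\bX_l=0$.
\end{proof}

\textit{Step 1: the optimal set.} Let $\bmu$ be any dual solution, $\sK_1$ its support, $\bB_1=\bA(\bmu)$ and $\bP=\bI-\bPi_1$. As $g(\bmu)$ is finite, $\bB_1$ is admissible; in particular, $\sK_1$ is non-empty. For $\bR\in S_R$,
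\begin{align*}
C(\bR)\le C(\bR)+\bmu^T\bs{s}(\bR)\le g(\bmu)=C .
\end{align*}
By Lemma \ref{lem.WF}, every optimal $\bR$ therefore satisfies $s_k(\bR)=0$ on $\sK_1$ and $\bP\bR\bP=\bR_{\bB_1}$. An optimal $\bR$ exists by compactness, so $C=\sum_{\gl_i>1}\log\gl_i$. Conversely, every feasible $\bR$ with $\bP\bR\bP=\bR_{\bB_1}$ has this rate and is optimal. The last equation is equivalent to $\bB_1(\bR-\bR_{\bB_1})\bB_1=0$.

\textit{Step 2: least power.} Let $q_k(\bX)=\tr(\bX^+\bA_k\bX)$ and
\begin{align*}
\mathcal{X}=\{\bX\in\sA_1:q_k(\bX)\le1,\ k=1,\dots,K\}.
\end{align*}
Let $\bR=\bY\bY^+$ be optimal. Then $(\bP\bY)(\bP\bY)^+=\bX_1\bX_1^+$, so $\bV=(\bX_1^\dag\bP\bY)^+$ satisfies $\bV^+\bV=\bI$ and $\bP\bY=\bX_1\bV^+$. The matrix $\bX=\bY\bV$ has $\bP\bX=\bX_1$ and $\bX\bX^+\le\bR$. Thus every optimal covariance dominates $\bX\bX^+$ for some $\bX\in\mathcal{X}$.

The set $\mathcal{X}$ is non-empty, closed and convex, so $q_0$ has a unique minimizer $\bX_*$ on it, and $q_0(\bX_*)\le1$. By Step 1, $\bR^*=\bX_*\bX_*^+$ is optimal. If $\bR$ is optimal and $\tr\bR\le\tr\bR^*$, the domination above forces $\bX=\bX_*$ and $\bR=\bR^*$. Also $r(\bR^*)\le d$, while every optimal $\bR$ has $r(\bR)\ge r(\bP\bR\bP)=d$. This proves part 1.

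\textit{Step 3: existence of a valid layering.} Start from the first layer of Step 1. Suppose that $l-1$ layers have been built and $\bX_*\in\sA_{l-1}$. If $\bX_*=\bX_{l-1}$, stop. Otherwise $\bPi_{l-1}\bX_*\ne0$, so the index $0$ has not been used. Neither has any index in
\begin{align*}
\mathcal{J}=\{k\ge1:\bA_k\bPi_{l-1}\ne0\}.
\end{align*}
The remaining $q_k$, $k\ge1$, are constant on $\sA_{l-1}$. Hence $\bX_*$ minimizes $q_0$ on $\sA_{l-1}$ subject only to $q_k\le1$, $k\in\mathcal{J}$.

We apply the Fritz John conditions, which need no constraint qualification. They give $\nu_k\ge0$, $k\in\mathcal{J}\cup\{0\}$, not all zero, such that
\begin{align*}
\bPi_{l-1}\sum_k\nu_k\bA_k\bX_*=0,\quad \nu_k(q_k(\bX_*)-1)=0\ \ \forall k\in\mathcal{J}.
\end{align*}
Take the positive $\nu_k$ as the weights of layer $l$. By \eqref{eq.Al}, $\bX_*\in\sA_l$. Since $\bPi_{l-1}\bX_*\ne0$, this layer is not $\{0\}$. It therefore meets $\mathcal{J}$, and $r(\bPi_l)<r(\bPi_{l-1})$.

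Admissibility gives $r(\bPi_1)\le m-r$, so the process stops at a depth $L\le m-r+1$, with $\bX_L=\bX_*$. If $L\ge2$, every layer contains an IPC, so $L\le K$. The slackness conditions hold by construction and Step 1, so the layering is valid.

\textit{Step 4: every valid layering gives $\bR^*$.} Let $\bR=\bX_L\bX_L^+$ come from a valid layering. Let $\bmu$ consist of the weights of its first layer, with zeros elsewhere. Since $\bX_L\in\sA_1$, Lemma \ref{lem.WF} shows that $\bR$ attains the supremum in \eqref{eq.g}. Validity then gives $g(\bmu)=C(\bR)\le C$. Hence $\bmu$ is a dual solution, and Steps 1 and 2 apply to it. This proves part 3.

Clearly $\bX_L\in\mathcal{X}$. Suppose that $\bX_*\in\sA_{l-1}$, where $2\le l\le L$. For each $k\in\sK_l$ we have $q_k(\bX_*)\le q_k(\bX_L)$: if $k\ge1$ the right side is $1$, and if $k=0$ this is the definition of $\bX_*$. But $\bX_L\in\sA_l$ minimizes the weighted sum of these $q_k$ on $\sA_{l-1}$. So does $\bX_*$, therefore, and $\bX_*\in\sA_l$. By induction, $\bX_*\in\sA_L$. As $q_0(\bX_*)\le q_0(\bX_L)$, Lemma \ref{lem.proj} gives $\bX_*=\bX_L$. This completes part 2.

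\subsection{Proof of Proposition \ref{prop.sharp}}

Let $n=\min\{K,m-r+1\}$, $P_T=m+1$, $P_{I1}=r$ and $\bW_1=\bW_{21}=\sum_{i\le r}\be_i\be_i^+$. For $2\le k\le n$, with $j=r+k-1$, set $P_{Ik}=1$ and
\begin{align*}
\bW_{2k}=\be_{j-1}\be_{j-1}^++(\be_j-\be_{j-1})(\be_j-\be_{j-1})^+ .
\end{align*}
For $k>n$, set $\bW_{2k}=0$ and $P_{Ik}=1$. These last constraints are never tight, so they belong to no valid layering.

The first IPC gives $C(\bR)\le r\log2$, with equality only if the leading $r\times r$ block of $\bR$ is $\bI$. This rate is attained by the feasible matrix $\bX\bX^+$, where
\begin{align*}
\bX=[\be_1,\dots,\be_{r-1},\bs{f}],\quad \bs{f}=\be_r+\dots+\be_{r+n-1}.
\end{align*}
If $R_{j-1,j-1}=1$, the $k$-th IPC forces $\bR\be_j=\bR\be_{j-1}$ and hence $R_{jj}=1$. Every optimal $\bR$ thus has trace at least $r+n-1$, and so $\bR^*=\bX\bX^+$. Since $r\ge2$,
\begin{align}
\label{eq.Af}
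\bA_k\be_1=0,\quad \bA_k\bs{f}=\be_{r+k-2},\quad 2\le k\le n .
\end{align}

Consider a valid layering. The TPC is slack, so $0\notin\sK_1$. As $\bR^*$ maximizes $C(\bR)-\tr(\bB_1\bR)$, differentiation in $\bX$ gives
\begin{align*}
\bB_1\bX=(\bI+\bW_1\bR^*)^{-1}\bW_1\bX=\tfrac12\bW_1\bX .
\end{align*}
By \eqref{eq.Af}, the first column shows that $1\in\sK_1$ and $\mu_1=r/2$. The last column then shows that $\sK_1=\{1\}$.

Now let $2\le l\le n$ and suppose that $\sK_i=\{i\}$ for all $i<l$. Then $\bPi_{l-1}$ projects on the coordinates $j\ge r+l-1$, and $\bPi_{l-1}\bs{f}\ne0$. Lemma \ref{lem.proj} gives $\bPi_L\bR^*=0$, so an $l$-th layer exists, and \eqref{eq.Al} gives $\bPi_{l-1}\bB_l\bs{f}=0$. All vectors $\bA_k\bs{f}$ have non-negative entries, so $\bPi_{l-1}\bA_k\bs{f}=0$ for each $k\in\sK_l$. This excludes $k=0$ and, by \eqref{eq.Af}, $l<k\le n$. Thus $\sK_l=\{l\}$, and $L\ge n$ by induction.

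\subsection{Proof of Theorem \ref{thm.int}}

We fill $\Omega$ with curves along which $\bR(\bmu)$ tends to $\bR^*$, integrate along each curve, and average over the curves.

\textit{Step 1: coordinates on $\Omega$.} Let $\omega(x)=1-1/x$ for $x>1$ and $\omega(x)=0$ otherwise. With $\bA=\bA(\bmu)$,
\begin{align}
\label{eq.omega}
\bR(\bmu)&=\bA^{-1/2}\omega(\bA^{-1/2}\bW_1\bA^{-1/2})\bA^{-1/2}\notag\\
&=\omega(\bA^{-1}\bW_1)\bA^{-1},
\end{align}
which is continuous on $\sQ$. By \eqref{eq.g} and Lemma \ref{lem.WF}, $g$ is convex and $\bs{s}$ is a subgradient of it at $\bmu$. This subgradient is continuous, so $g$ is continuously differentiable on $\sQ$, and
\begin{align}
\label{eq.gprop}
\nabla g=\bs{s},\quad g=C(\bR(\bmu))+\bmu^T\bs{s},\quad g\ge\sum_k\mu_k .
\end{align}

For any $\bs{w}\in\sQ$, the function $g(\bmu)-\sum_kw_k\log\mu_k$ is strictly convex on $\sQ$. By \eqref{eq.gprop}, it tends to $+\infty$ at the boundary and at infinity. It thus has exactly one critical point, i.e. the equations $\mu_ks_k=w_k$ have exactly one solution in $\sQ$, and this solution lies in $\Omega$. Consequently,
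\begin{align*}
\bs{y}(\bmu)=\big((\mu_0s_0)^2,\ \mu_1s_1,\dots,\mu_Ks_K\big)^T
\end{align*}
is a continuous bijection from the open set $\Omega$ onto $\sQ$. By invariance of domain, it is a homeomorphism. Note that $\sigma=\sum_ky_k$.

\textit{Step 2: derivatives.} Some $\gl_i$ equals $1$ exactly on the set $\mathcal{Z}=\{\bmu:|\bA(\bmu)-\bW_1|=0\}$. The polynomial here is non-zero for large $\mu_0$, so $\mathcal{Z}$ has dimension at most $K$. Off $\mathcal{Z}$, $\omega$ is analytic near the spectrum in \eqref{eq.omega}, and $\bR(\bmu)$ is smooth.

Fix such a $\bmu$ and let $\bV=[\bv_1,\dots,\bv_m]$, so that $\bV^+\bA\bV=\bI$ and $\bV^+\bW_1\bV=\bs{\Lambda}$. For a real vector $\bs{h}$, put $\bs{\Delta}=\bV^+\bA(\bs{h})\bV$. Then $\bR(\bmu+t\bs{h})=\bV\bs{F}(t)\bV^+$, where
\begin{align*}
\bs{F}(t)=\omega\big((\bI+t\bs{\Delta})^{-1}\bs{\Lambda}\big)(\bI+t\bs{\Delta})^{-1}.
\end{align*}
At a diagonal matrix, the derivative of a matrix function multiplies the $(i,j)$ entry of the perturbation by the divided difference $\omega[\gl_i,\gl_j]$ \cite{Higham}. Since $x\omega(x)=(x-1)_+$,
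\begin{align*}
F'_{ij}(0)=-\big(\omega[\gl_i,\gl_j]\gl_j+\omega(\gl_i)\big)\Delta_{ij}=-c_{ij}\Delta_{ij}.
\end{align*}
The derivative of $\bR(\bmu)$ in the direction $\bs{h}$ is therefore $-\sD(\bA(\bs{h}))$. It follows that $\partial(\mu_ks_k)/\partial\mu_l=\mu_kM_{kl}$. The matrix $\bM$ is real and symmetric. As $c_{ij}\ge0$,
\begin{align*}
\bs{h}^T\bM\bs{h}=\sum_{i,j}c_{ij}|\Delta_{ij}|^2+\sum_kh_k^2s_k/\mu_k>0
\end{align*}
on $\Omega\setminus\mathcal{Z}$ for $\bs{h}\ne0$. The Jacobian matrix of $\bs{y}$ is
\begin{align*}
\bs{J}=\diag(2\mu_0^2s_0,\ \mu_1,\dots,\mu_K)\,\bM .
\end{align*}
It is non-singular there, and
\begin{align}
\label{eq.zp}
\bs{z}=\bs{J}^{-1}\bs{y}/\sigma,\quad p=K!\,\sigma^{-K}e^{-\sigma}|\bs{J}| .
\end{align}

\textit{Step 3: limits along the curves.} Fix $\bs{\theta}\in\sQ$ with $\sum_k\theta_k=1$, and consider the curve $\bmu=\bs{y}^{-1}(\sigma\bs{\theta})$, $\sigma>0$. On it, $\bR(\bmu)$ is feasible, $\mu_0s_0=\sqrt{\sigma\theta_0}$, and $\bmu^T\bs{s}\le\mu_0s_0+\sigma$. Hence
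\begin{align}
\label{eq.gap}
C\le g=C(\bR(\bmu))+\bmu^T\bs{s}\le C+\sqrt{\sigma\theta_0}+\sigma .
\end{align}
Thus $g\to C$ and $C(\bR(\bmu))\to C$ as $\sigma\to0$. By \eqref{eq.gprop} and \eqref{eq.gap}, $\bmu$, $\bR(\bmu)$ and $g$ are all $O(1+\sigma)$, uniformly in $\bs{\theta}$.

Let $s_0^*=s_0(\bR^*)$. Substituting $\bR^*$ in \eqref{eq.g} gives
\begin{align}
\label{eq.glow}
g(\bmu)\ge C+\mu_0s_0^*\quad\forall\bmu\ge0 .
\end{align}
Together with \eqref{eq.gap}, this yields $\mu_0s_0^*\le\mu_0s_0+\sigma$, i.e.
\begin{align*}
s_0^*\le s_0\big(1+\sqrt{\sigma/\theta_0}\big).
\end{align*}
This is the purpose of the square in $y_0$. Every limit point of $\bR(\bmu)$ as $\sigma\to0$ is now optimal and has trace at most $\tr\bR^*$. By Theorem \ref{thm.layer} and compactness, $\bR(\bmu)\to\bR^*$.

\textit{Step 4: integration along a curve.} We use two standard consequences of cell decomposition \cite[Chs. 3, 4, 7]{Dries}. First, semi-algebraic maps do not increase dimension. Second, for a real semi-algebraic function of $(\sigma,\bs{\theta})$ there is a number $N$ with the following property: for each $\bs{\theta}$, removing at most $N$ points splits the $\sigma$-axis into intervals on which the function is continuously differentiable and monotone.

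The map $\bR(\bmu)$ is semi-algebraic. Indeed, its graph is a projection of the set defined by $\bV^+\bA(\bmu)\bV=\bI$, $\bV^+\bW_1\bV=\bs{\Lambda}$ and $\bR=\bV\omega(\bs{\Lambda})\bV^+$ with diagonal $\bs{\Lambda}$. Hence the real coordinates of $\bmu$ and $\bR(\bmu)$ are continuous semi-algebraic functions of $(\sigma,\bs{\theta})$. By the second fact and the bound $O(1+\sigma)$, they have limits at $\sigma=0$, and their variation on $(0,t]$ is $O(1+t)$, uniformly in $\bs{\theta}$. The same holds for $g$, because $\nabla g=\bs{s}$ and $0<s_k\le1$ on $\Omega$.

For $\varphi=\bmu$, $\bR(\bmu)$, $g$ or the constant $1$, integration of $-\partial_\sigma(e^{-\sigma}\varphi)$ now gives
\begin{align}
\label{eq.ray}
\varphi(0+,\bs{\theta})=\int_0^\infty(\varphi-\partial_\sigma\varphi)\,e^{-\sigma}d\sigma .
\end{align}
The integral of the norm of the integrand is bounded uniformly in $\bs{\theta}$.

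\textit{Step 5: averaging.} Average \eqref{eq.ray} over the simplex with the probability measure $K!\,d\theta_1\cdots d\theta_K$, and use $d\bs{y}=\sigma^Kd\sigma\,d\theta_1\cdots d\theta_K$. The set $\bs{y}(\Omega\cap\mathcal{Z})$ has dimension at most $K$ and can be discarded. On $\Omega\setminus\mathcal{Z}$, the map $\bs{y}$ is a diffeomorphism onto its image, and $\partial_\sigma\bmu=\bs{J}^{-1}\bs{\theta}=\bs{z}$. By Fubini's theorem, a change of variables and \eqref{eq.zp}, the average of $\varphi(0+,\bs{\theta})$ equals
\begin{align*}
\int_\Omega\Big(\varphi-\sum_kz_k\frac{\partial\varphi}{\partial\mu_k}\Big)\,p\;d\bmu,
\end{align*}
and this integral converges absolutely.

The choice $\varphi=1$ shows that $p$ is a probability density. The choices $\varphi=\bR(\bmu)$ and $\varphi=g$ give \eqref{eq.intR} and \eqref{eq.intC}, by Steps 1--3. Finally, $g$ is convex and lower semi-continuous on the closed orthant, being a supremum of affine functions. By \eqref{eq.gap}, each $\bmu(0+,\bs{\theta})$ therefore lies in the closed convex set of dual solutions. So does their average, which is \eqref{eq.intmu}.

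\subsection{Proof of Theorem \ref{thm.avg}}

By \eqref{eq.gprop}, $e^{-\beta g}\le e^{-\beta\sum_k\mu_k}$, so the weight in \eqref{eq.avg} can be normalized to a probability density on $\sQ$. Let $\E$ denote expectation under it. The variables $\mu_k$, $1/\mu_0$ and $g$ are integrable, since $\alpha>0$ and $ge^{-\beta g/2}$ is bounded. By \eqref{eq.RB},
\begin{align*}
\mu_k\tr(\bA_k\bR(\bmu))\le\tr(\bA(\bmu)\bR(\bmu))\le r .
\end{align*}
In particular, $\tr\bR(\bmu)\le rP_T/\mu_0$. Thus $\bR(\bmu)$, $s_k$ and $\mu_ks_k$ are integrable as well.

Now use $\beta s_ke^{-\beta g}=-\partial e^{-\beta g}/\partial\mu_k$. For $k\ge1$,
\begin{align*}
\beta\int_0^\infty s_ke^{-\beta g}d\mu_k=\lim_{\mu_k\to0}e^{-\beta g}\ge0,
\end{align*}
so $\E s_k\ge0$. Integration by parts, in which the boundary terms vanish, also gives
\begin{align}
\label{eq.parts}
&\E s_0=\frac{\alpha}{\beta}\,\E\frac1{\mu_0},\quad \E\{\mu_0s_0\}=\frac{\alpha+1}{\beta},\notag\\
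&\E\{\mu_ks_k\}=\frac1\beta,\quad k\ge1 .
\end{align}
The slacks are affine in $\bR$, so $s_k(\bR_{\alpha,\beta})=\E s_k\ge0$ for all $k$. Hence $\bR_{\alpha,\beta}\in S_R$.

Let $\varepsilon=(K+1+\alpha)/\beta$. By \eqref{eq.glow}, \eqref{eq.gprop}, \eqref{eq.parts} and the concavity of $C(\bR)$,
\begin{align*}
C+s_0^*\,\E\mu_0\le\E g&=\E\,C(\bR(\bmu))+\varepsilon\\
&\le C(\bR_{\alpha,\beta})+\varepsilon\le C+\varepsilon .
\end{align*}
This proves \eqref{eq.avg1} and shows that $s_0^*\,\E\mu_0\le\varepsilon$. By \eqref{eq.parts} and Jensen's inequality,
\begin{align*}
s_0(\bR_{\alpha,\beta})\ge\frac{\alpha}{\beta\,\E\mu_0}\ge\frac{\alpha}{K+1+\alpha}\,s_0^*,
\end{align*}
which is \eqref{eq.avg2}. If $\alpha\to\infty$ and $\alpha/\beta\to0$, every limit point of $\bR_{\alpha,\beta}$ in the compact set $S_R$ is optimal and has trace at most $\tr\bR^*$. By Theorem \ref{thm.layer}, it equals $\bR^*$.

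\end{document}
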